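\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{algorithm}{Algorithm}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\expit}{expit}

\title{Large-sample inference for chained predictive mean matching with several incomplete finite-valued variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By default, the \texttt{mice} package imputes each incomplete numerical variable by predictive mean matching (PMM) on the current values of all the others, and cycles through the variables. Large-sample theory for PMM has concerned a variable whose predictors are fully observed. We obtain the limit distribution for the chained algorithm, with its fitted coefficients, its coefficient draws, and fixed numbers of donors, iterations and imputations. We assume that the incomplete variables take finitely many values, that every combination of values occurs in complete records, and that there are at least two fully observed continuous covariates with smooth densities and normal-type tails. The limiting regressions must have non-parallel covariate coefficients at different updates, and each must depend on a predictor that is imputed for some donors. We do not assume missingness at random, correct or compatible regressions, or congeniality. To first order, each completed-data estimate from a smooth estimating equation is then the sum of its probability limit, the average of an explicit influence function, and a normal error. The errors are asymptotically independent across imputations, although all imputations use the same donors. With $m$ imputations the pooled estimate has asymptotic variance $V+B/m$, where $V$ does not depend on the size of the donor pool. Donor reuse, within and across variables, enters only through the between-imputation variance $B$. Repeating the imputation within disjoint groups of subjects gives an asymptotically exact $t$ interval for the probability limit.
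\end{abstract}

\section{Introduction}

Medical and survey datasets usually have several incomplete variables and no monotone pattern of missingness. A common response is multiple imputation (MI; \citealp{rubin}) with the defaults of the \texttt{mice} package \citep{mice}. For numerical variables, including ordinal scores and counts, the default is predictive mean matching (PMM; \citealp{little,morris}). One variable is regressed on the current values of the others, and each missing entry is copied from one of five donors with a similar prediction. The algorithm then moves to the next variable and completes five such sweeps.

Rubin's rules can misstate the variance when imputation and analysis are uncongenial \citep{meng}. \citet{rw}, hereafter RW, gave a variance formula that remains valid under uncongeniality and misspecification, and resampling offers another route \citep{bartlett}. Both approaches rely on a limit theorem for the point estimate. RW proved one for smooth parametric imputation. To our knowledge, none has been available for chained PMM.

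Earlier theory treats matching and chaining separately. \citet{ai06} and \citet{chenhan} studied matching on known covariates. \citet{ai16} and \citet{hehan} allowed an estimated score, with its coefficients discretized as in \citet{aw}, and \citet{yangkim} used the same technique for PMM of one variable. For chained equations, \citet{liu} and \citet{zhu} studied the convergence of parametric samplers, and \citet{naf} studied what the algorithm identifies at the population level. The closest work is that of \citet{yu}. They proposed an RW-type variance for one PMM variable with fully observed matching predictors, in which analysis scores are summed by donor. They left its consistency unproved, and they noted that several PMM variables would require an account of donor reuse across variables.

Chaining creates two difficulties. First, a value copied at one update moves its recipient to a new place in the donor list at the next update. The outcomes of the donors thus determine later matches, and one cannot condition on the matches and treat the outcomes as independent. Second, neighboring donors are about $1/n$ apart, whereas the fitted coefficients fluctuate by $n^{-1/2}$. A typical fluctuation changes almost every match, so the estimate cannot be expanded smoothly in the coefficients.

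We prove a central limit theorem for the chained algorithm, without modifying it. The incomplete variables are finite-valued, and the conditions in Section~\ref{conditions} require smooth continuous covariates, complete records of every kind, and nondegenerate limiting regressions. The theorem answers the question about donor reuse in this setting. Because some predictors of the donors are themselves imputed, each imputation fits a slightly different regression and reorders the donors. The fluctuations caused by reuse are then asymptotically independent across imputations. What the imputations share is an ordinary sample average, whose influence function we give by a backward recursion. This structure leads to a confidence interval that needs no scores, derivatives or donor indices.

The proof draws on three existing ideas: approximation of a sparse graph by a tree \citep{aldous}, martingale limit theory based on the effect of adding one point \citep{penrose}, and the passage from an integral to a local limit theorem by conditioning on part of the system \citep{dobrushin}. For the last step we construct a positive fraction of records that affect no match and are conditionally independent. They allow us to condition exactly on all the fitted regressions, in the manner of the conditional limit theorems of \citet{holst}.

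Section~\ref{setting} describes the algorithm, its population version and the conditions. Section~\ref{results} gives the influence function, the limit theorem and the interval. Section~\ref{discussion} discusses limitations. The Appendix contains the proofs.

\section{Imputation by chained PMM}\label{setting}

\subsection{Data structure and notation}

Each subject has fully observed covariates $X\in\mathbb R^d$, with $d\ge2$, and variables $Y_1,\ldots,Y_R$. Each $Y_r$ takes values in a finite set $\mathcal Y_r\subset\mathbb R$ with at least two elements, and $\mathcal Y=\prod_r\mathcal Y_r$. Some of the $Y_r$ may be fully observed. Let $\delta_r=1$ if $Y_r$ is observed and $\delta_r=0$ otherwise. The observed record $O$ consists of $X$ and a \emph{type} $e$, which lists the $\delta_r$ and the observed $Y_r$. The records $O_1,\ldots,O_n$ are independent with law $P$. We consider only types of positive probability.

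\subsection{The algorithm and the point estimate}

A \emph{chain} starts by filling each missing entry with a random draw from the observed values of that variable. It then visits the incomplete variables in a fixed order for $T$ sweeps, making $L$ updates in all. Suppose that update $\ell$ concerns variable $r=r(\ell)$. Subjects with $\delta_r=1$ are donors and the others are recipients. Let $W_i$ contain an intercept, $X_i$, and the current values of the $Y_s$ with $s\ne r$.

Least squares of $Y_r$ on $W$ among the donors gives $\hat\theta$. The algorithm draws $\tilde\sigma^2$ as the residual sum of squares divided by a chi-squared variable on the residual degrees of freedom, and then draws
\[
\tilde\theta\sim N\Bigl\{\hat\theta,\ \tilde\sigma^2\Bigl(\sum_{j}\delta_{r,j}W_jW_j^\top\Bigr)^{-1}\Bigr\}.
\]
Donor $j$ has \emph{position} $W_j^\top\hat\theta$, and recipient $i$ has position $W_i^\top\tilde\theta$. The \emph{pool} of a recipient consists of the $k$ donors with the nearest positions. The recipient copies $Y_r$ from a uniformly chosen member of its pool. This is the default rule in \texttt{mice}, apart from its numerical safeguards. Rank deficiency and a shortage of donors have probability tending to zero and may be handled arbitrarily.

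Chain $p$ produces completed records $Z_i^{(p)}$ and an estimate $\hat\beta^{(p)}$ solving $\sum_iU(Z_i^{(p)};\beta)=0$. Chains are independent given the data. The MI estimate from $m$ chains is $\hat\beta=m^{-1}\sum_p\hat\beta^{(p)}$. The integers $k$, $T$ and $m$ are fixed.

\subsection{The population recursion}

Let $Z^0$ consist of $O$ and independent initial values, drawn with probabilities $\pi_r(y)=P(Y_r=y\mid\delta_r=1)$. Given the state $Z^{\ell-1}$, let $W_\ell$ be its predictor vector for $r=r(\ell)$, and put
\begin{gather*}
H_\ell=E(\delta_rW_\ell W_\ell^\top),\qquad
\theta^*_\ell=H_\ell^{-1}E(\delta_rW_\ell Y_r),\qquad A_\ell=W_\ell^\top\theta_\ell^*,\\
q_\ell(y\mid a;\theta)=P(Y_r=y\mid\delta_r=1,\ W_\ell^\top\theta=a).
\end{gather*}
We omit the argument $\theta$ when it equals $\theta_\ell^*$. The state $Z^\ell$ is obtained by redrawing $Y_r$ from $q_\ell(\cdot\mid A_\ell)$ when $\delta_r=0$. The target $\beta^*$ solves $E\{U(Z^L;\beta^*)\}=0$. As in RW and \citet{yu}, it is the probability limit of the procedure and may differ from the complete-data parameter.

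\subsection{Conditions}\label{conditions}

Write $\theta^*_{\ell,X}$ for the coefficients of $X$ in $\theta^*_\ell$, and $\theta^*_{\ell,s}$ for the coefficient of $Y_s$.

\begin{condition}\label{c1}
Every $y\in\mathcal Y$ occurs as a complete record with positive probability. For one nonsingular normal density $\phi_0$, the density of $X$ given each type $e$ is $p_e=w_e\phi_0$. Here $w_e$ is continuously differentiable, and $w_e$, $1/w_e$ and $|\nabla w_e|$ are at most $Ce^{C|x|}$.
\end{condition}

\begin{condition}\label{c2}
For each $y$, $U$ is twice continuously differentiable in $(x,\beta)$ for $\beta$ near $\beta^*$, and $U$ and these derivatives are bounded by $Ce^{C|x|}$. The matrix $\tau=-E\{\partial U(Z^L;\beta^*)/\partial\beta^\top\}$ is nonsingular. The estimate $\hat\beta^{(p)}$ is the root in a sufficiently small fixed neighborhood of $\beta^*$.
\end{condition}

\begin{condition}\label{c3}
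The vectors $\theta^*_{1,X},\ldots,\theta^*_{L,X}$ are nonzero and no two are parallel.
\end{condition}

\begin{condition}\label{c4}
For each $\ell$ there is $s\ne r(\ell)$ with $\theta^*_{\ell,s}\ne0$ and $P(\delta_{r(\ell)}=1,\delta_s=0)>0$.
\end{condition}

Condition~\ref{c1} holds, for example, when $X$ is normal and the variables and observation indicators follow logistic or multinomial logistic models. Condition~\ref{c2} allows any dependence of $U$ on $Y$, including eligibility criteria based on imputed values. Condition~\ref{c3} says that different updates order the subjects in different directions. It does not require linear independence, so $L$ may be much larger than $d$. Condition~\ref{c4} says that every regression is affected by earlier imputations. Appendix~\ref{example} shows that the conditions can hold for every $T$. None of them requires missingness at random or a correct regression model.

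\section{Large-sample variance of chained PMM}\label{results}

\subsection{The influence function}

We construct the influence function backward through the updates, starting from $v_L=U(\cdot\,;\beta^*)$. At update $\ell$, write $z[y]$ for the state $z$ with $Y_r$ replaced by $y$. Let $f^{\rm obs}_\ell$ and $f^{\rm mis}_\ell$ be the densities of $A_\ell$ among donors and recipients, multiplied by $P(\delta_r=1)$ and $P(\delta_r=0)$, respectively. Define
\begin{align*}
\gamma_\ell(a,y)&=E\{v_\ell(Z^{\ell-1}[y])\mid\delta_r=0,\ A_\ell=a\},\\
\kappa_\ell&=\frac{\partial}{\partial\theta^\top}\,
E\Bigl\{(1-\delta_r)\sum_yq_\ell(y\mid W_\ell^\top\theta;\theta)\,v_\ell(Z^{\ell-1}[y])\Bigr\}\Big|_{\theta=\theta^*_\ell}.
\end{align*}
For a state $z$ with predictor vector $w$ and position $a=w^\top\theta_\ell^*$, set
\begin{equation}\label{backward}
\begin{split}
v_{\ell-1}(z)={}&(1-\delta_r)\sum_yq_\ell(y\mid a)v_\ell(z[y])+\delta_rv_\ell(z)\\
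&+\delta_r\frac{f_\ell^{\rm mis}(a)}{f_\ell^{\rm obs}(a)}\Bigl\{\gamma_\ell(a,y_r)-\sum_yq_\ell(y\mid a)\gamma_\ell(a,y)\Bigr\}
+\delta_r\kappa_\ell H_\ell^{-1}w(y_r-a).
\end{split}
\end{equation}
The first line carries the subject's own contribution through the update. The next term is its expected effect as a donor. The last is its effect on the matching regression and is the analogue of the RW correction. The derivative $\kappa_\ell$ shifts donor and recipient coefficients together, as in \citet{yu}.

For the initial draws, let $\iota_r(y)=E\{(1-\delta_r)v_0(Z^0[y])\}$, with $y$ placed in coordinate $r$. Finally, put
\begin{equation}\label{phi}
\varphi(O)=\tau^{-1}\Bigl[E\{v_0(Z^0)\mid O\}+\sum_r\frac{\delta_r}{P(\delta_r=1)}\Bigl\{\iota_r(Y_r)-\sum_y\pi_r(y)\iota_r(y)\Bigr\}\Bigr],
\qquad V=\Var\{\varphi(O)\}.
\end{equation}
The function $\varphi$ has mean zero and does not depend on $k$.

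\subsection{The limit distribution}

For use in variance estimation, we allow chains to run on parts of the sample. Divide the indices in advance into a fixed number $G\ge1$ of equal groups, taking $n$ to be a multiple of $G$. Consider a fixed number of chains. Chain $p$ uses only the $n_p$ subjects in a set $I_p$, which is a union of groups.

\begin{theorem}\label{main}
Suppose that each $\mathcal Y_r$ is finite and Conditions~\ref{c1}--\ref{c4} hold. Define $\varepsilon_n^{(p)}$ by
\[
\sqrt{n_p}\,(\hat\beta^{(p)}-\beta^*)=\frac1{\sqrt{n_p}}\sum_{i\in I_p}\varphi(O_i)+\varepsilon_n^{(p)}.
\]
There is a matrix $B$, depending only on $P$, $U$, $k$ and the sequence of updates, such that the $\varepsilon_n^{(p)}$ converge jointly in distribution to independent $N(0,B)$ vectors. The convergence is joint with that of the $G$ standardized group sums of $\varphi(O_i)$, and the limits of the $\varepsilon_n^{(p)}$ are independent of the limits of those sums.
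\end{theorem}

Taking $m$ chains on the full sample gives the distribution of the usual MI estimate.

\begin{corollary}\label{pooled}
Under the conditions of Theorem~\ref{main},
\[
\sqrt n(\hat\beta-\beta^*)\ \longrightarrow_d\ N(0,\,V+B/m).
\]
If $m\ge2$ and $\widehat B$ is the sample covariance of the $\hat\beta^{(p)}$, then $n(m-1)\widehat B$ converges jointly with this to an independent Wishart matrix with $m-1$ degrees of freedom and scale $B$.
\end{corollary}

The between-imputation variance therefore captures all the variation caused by finite donor pools and their reuse. This contribution is divided by $m$. The remaining variance $V$ is the same whether the pool has one donor or five. This differs from the situation with fully observed predictors, where all chains have the same $\hat\theta$ and hence the same spacing of donors.

The corollary also locates the error in Rubin's rules. If $n$ times the average within-imputation variance converges to $\Omega$, then $n$ times Rubin's variance has a limit with mean $\Omega+(1+1/m)B$. This mean is correct exactly when $V=\Omega+B$.

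\subsection{Confidence intervals}

Theorem~\ref{main} allows the method of random groups \citep{wolter} to be applied to the full-sample estimate, even though that estimate is not asymptotically equivalent to the average of the group estimates.

\begin{algorithm}[Interval for a contrast $c^\top\beta^*$]\label{alg}\ \\
\textbf{Step 1 (Estimate).} Impute the full sample $m$ times and calculate $\hat\beta$.\\
\textbf{Step 2 (Replicate).} Divide the subjects at random into $G\ge2$ equal groups. Run the same imputation and analysis, with the same $k$, $T$ and $m$, separately in each group. Call the pooled estimates $\hat\beta_1,\ldots,\hat\beta_G$ and their mean $\bar\beta$.\\
\textbf{Step 3 (Combine).} Calculate $\widehat\Gamma=\{G(G-1)\}^{-1}\sum_g(\hat\beta_g-\bar\beta)(\hat\beta_g-\bar\beta)^\top$ and report
\[
c^\top\hat\beta\pm t_{G-1,\,1-\alpha/2}\,(c^\top\widehat\Gamma c)^{1/2}.
\]
\end{algorithm}

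\begin{corollary}\label{interval}
Under the conditions of Theorem~\ref{main}, if $c^\top(V+B/m)c>0$, then
\[
\frac{c^\top(\hat\beta-\beta^*)}{(c^\top\widehat\Gamma c)^{1/2}}\ \longrightarrow_d\ t_{G-1}
\]
for every fixed $m\ge1$ and $G\ge2$. The interval in Algorithm~\ref{alg} thus has limiting coverage $1-\alpha$.
\end{corollary}

Step 2 processes the same total number of records as Step 1. The limit of $n\widehat\Gamma$ has mean $V+B/m$ and concentrates at this value as $G$ increases.

\section{Discussion}\label{discussion}

Under our conditions, chained PMM has a normal limit with a simple structure: an influence function common to all imputations, and an independent error for each imputation. Valid inference for its probability limit does not require tracing donors across variables.

The result has several limitations. The incomplete variables must be finite-valued. This covers binary variables, scores and bounded rounded measurements, but the constants in the proof depend on the number of values, and we have not treated continuous incomplete variables. Condition~\ref{c1} excludes bounded continuous covariates, for which matching near the boundary would need separate attention. Condition~\ref{c4} excludes a single incomplete variable, so the theorem does not establish consistency of the estimator of \citet{yu} in their setting.

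Condition~\ref{c3} concerns a fixed number of sweeps and fails if the population recursion has exactly reached a fixed point. Our error bounds also deteriorate as the directions at two updates approach each other. Records that are neighbors at one update are then more likely to be neighbors again. We make no claim about that case or about letting $T$ grow with $n$, and we have not studied finite-sample coverage.

Finally, the interval covers $\beta^*$. Whether $\beta^*$ is the scientific target depends on the missingness mechanism, the regressions and the number of sweeps.

\appendix
\section{Derivations}

We first analyze the chains with all imputation parameters held fixed, obtaining their mean and a central limit theorem. We then strengthen this to a local limit theorem for the statistics that determine the fitted parameters. Conditioning on those statistics recovers the actual algorithm. Conditions~\ref{c1}--\ref{c4} hold throughout, and $c$ and $C$ denote positive constants.

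\subsection{Fixed parameters and the donor graph}\label{graph}

\paragraph{Notation.}
The algorithm is equivariant under affine transformations of $X$, so we take $\phi_0$ to be standard normal. Attach to each record independent uniform \emph{marks}, one for each of its random choices in each chain, and continue to write $P$ for its law. Initial values are generated by inverting a distribution function. A donor is selected from the pool after listing the pool in order of $Y_r$. The \emph{history} $h$ of a record in a chain lists its initial values and all its later imputed values. There are finitely many histories.

Let $\psi$ collect the cumulative probabilities for the initial draws of each chain, together with a donor coefficient and a recipient coefficient for every update $u=(p,\ell)$. The \emph{$\psi$-process} runs the chains with these numbers in place of the fitted and drawn ones. If there are fewer than $k$ donors, a pool contains all of them, and an empty pool returns a fixed value. Let $\psi^*$ be the population value of $\psi$. Until Appendix~\ref{fitted}, $\psi=\psi_n$ is deterministic and $\sqrt n(\psi-\psi^*)\to\vartheta$. All statements also apply along subsequences.

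Let $b(x)$ list $1$, the coordinates of $x$, and the distinct entries of $xx^\top$. For a record with a history, let $f$ list $b(x)$ times the indicator of each pair $(e,h)$, together with $U$ and $\partial U/\partial\beta^\top$ at $\beta^*$ and the completed record. Write $F^{(p)}=\sum_{i\in I_p}f(O_i,h_i^{(p)})$. The population version of the $\psi$-process gives a recipient at position $t$ a draw from the law of $Y_r$ among donors at position $t$. We also denote this law by $q_\ell(\cdot\mid t)$. Let $\mu(\psi)$ be the resulting mean of $f$ for the chain under consideration.

\paragraph{Smoothness of the population recursion.}
Call a function \emph{tame} if it is continuously differentiable in $(x,\psi)$ for $\psi$ near $\psi^*$, and it and its first derivatives are bounded by $Ce^{C|x|}$. For standard normal $X$ and $\theta\ne0$,
\[
E\{w(X)\mid\theta^\top X=a\}=E\,w\bigl(X+\theta(a-\theta^\top X)/|\theta|^2\bigr).
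\]
This operation preserves tameness, with $a$ in place of $x$, and preserves lower bounds of the form $ce^{-C|x|}$. The ratio of two normal densities with the same variance is tame. Complete records give a lower bound for the donor density at every value of $Y_r$. By induction on $\ell$, the functions $q_\ell$ and $1/q_\ell$ are tame, and the joint density of $(X,e,h)$ is $\phi_0$ times a tame function with a tame reciprocal. Hence $\mu$ is continuously differentiable. The same holds jointly in $\epsilon$ for the laws $(1+\epsilon\lambda)P$, where $\lambda(O)$ has mean zero and is bounded with a bounded continuous derivative in $x$.

\paragraph{Windows and links.}
Set
\[
M=(\log n)^{3/4},\qquad \eta=n^{-1}\exp\{(\log n)^{9/10}\},\qquad\sigma_\ell=|\theta^*_{\ell,X}|.
\]
A quantity is \emph{negligible} if it is $O(n^{-j})$ for every $j$. We write $A\lesssim a$ if $|A|\le n^{o(1)}a$ outside an event of negligible probability. All the random quantities so bounded have polynomially bounded moments of every order, so the bounds also hold in every $L^j$. Note that $e^{CM}\lesssim1$ and $n\eta\lesssim1$. Records with $|X|>M$ have negligible probability, and we delete them until Appendix~\ref{local}.

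The \emph{potential positions} of a record at update $u$ are the positions it would have, in its role as donor or recipient, as its values range over $\mathcal Y$. Measure positions on the scale $a\mapsto\Phi(a/\sigma_\ell)$, where $\Phi$ and $\phi$ are the standard normal distribution function and density. The \emph{window} of a position consists of the positions within $\eta$ of it on this scale. Two records are \emph{linked at $u$} if they have potential positions within $2\eta$. The \emph{$u$-fan} of a record is the set of possible records linked to it at $u$.

By Condition~\ref{c1}, each potential position has density $\lesssim1$ on this scale. Thus fans have probability $\lesssim1/n$, and all degrees in the graph of links are $\lesssim1$. The actual positions of complete records have density at least $ce^{-CM}$ outside a set of negligible length. A binomial tail bound shows that, except with negligible probability, every subinterval of $(0,1)$ of length $\eta/2$ contains $k$ complete donors from the sample of the chain. Every pool then lies in its recipient's window.

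Until Appendix~\ref{local} we may therefore use the \emph{windowed rule}, which searches only the window and returns a fixed value if it contains fewer than $k$ donors. Under this rule, a history depends only on records within graph distance $L$.

\paragraph{Approximation by a tree.}
Take at most $2n$ independent records, assigned in advance to a bounded number of batches, and one or two additional independent records called roots. Grow a tree of fixed depth $K$ from each root. The children of a vertex at $u$ are the other records in its $u$-fan. A vertex has children at every update except the one at which it was attached. In the \emph{Poisson tree}, each fan is instead filled by fresh Poisson processes, one for each batch, with intensity equal to the batch size times $P$.

\begin{lemma}\label{tree}
Suppose that any two $X$-coefficient vectors from different updates under consideration make an angle whose sine is at least $\varrho$. Except with probability $\lesssim1/(n\varrho)$, the trees contain no record twice and can be coupled to equal independent Poisson trees.
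\end{lemma}

\begin{proof}
Call a cycle of distinct records \emph{mixed} if its links do not all belong to one update. This includes a pair of records linked at two updates. We first show that, among $O(n)$ records, the expected number of mixed cycles of a fixed length $j$ is $\lesssim1/\varrho$.

Fix the update, roles and values in $\mathcal Y$ used by each link; there are boundedly many choices. Divide $(0,1)$ into intervals of length $\eta$. A link is contained in $\bigcup_aJ_a\times J'_a$, where $J_a$ is the slab of covariates that puts the first record in interval $a$, and $J'_a$ is the slab that puts the second within $2\eta$ of that interval. On $|x|\le M$, the law of $X$ is $\lesssim P_0$, the standard normal law restricted to this ball. The probability that $j$ given records form the cycle is therefore $\lesssim\operatorname{tr}(\Gamma_1\cdots\Gamma_j)$, where
\[
\Gamma_i(a,a')=P_0(J'_a\cap J_{a'})
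\]
uses the slabs of the two links at record $i$. Each family of slabs has bounded overlap, so the row and column sums of $\Gamma_i$ are $\lesssim\eta$. Its operator norm is then $\lesssim\eta$.

At two or more records of a mixed cycle, the two links belong to different updates. At such a record, let $\phi_2$ be the joint normal density of the two unit projections of $X$. Cauchy--Schwarz on each rectangle bounds the Frobenius norm by
\[
\|\Gamma_i\|_F^2\lesssim\eta^2\iint_{[-M,M]^2}\frac{\phi_2(s,t)^2}{\phi(s)\phi(t)}\,ds\,dt\le\frac{2M\eta^2}{\varrho}.
\]
The last step holds because the integrand is the product of the two conditional densities, each bounded by $1/\varrho$. Using two Frobenius norms and $j-2$ operator norms bounds the trace by $n^{o(1)}\eta^j/\varrho$, which proves the claim.

Only $\lesssim1$ records lie within a bounded distance of each cycle. By exchangeability, a root is within a bounded distance of a mixed cycle of bounded length with probability $\lesssim1/(n\varrho)$. Two roots are within a bounded distance of each other with probability $\lesssim1/n$.

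Now reveal the $\lesssim1$ fans in breadth-first order. Given the past, the unrevealed records are independent and conditioned to avoid the earlier fans, whose total probability is $\lesssim1/n$. On the new part of a fan they are within total variation distance $\lesssim1/n$ of the required Poisson processes. On the overlap with earlier fans, supply independent Poisson points. The coupling can otherwise fail only if a supplied point exists or a previously revealed record appears again.

At the first such failure, either two roots are joined or a cycle is closed near a root. This cycle is mixed, because a fan is explored once and a vertex is never expanded at the update that attached it. The preceding bounds, applied after adding an independent sample of size $O(n)$ to account for supplied points, complete the proof.
\end{proof}

\subsection{Mean and central limit theorem with fixed parameters}

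\begin{lemma}\label{mean}
$E(F^{(p)})=n_p\mu(\psi)+O(n^{o(1)})$.
\end{lemma}

\begin{proof}
Use only the updates of chain $p$. Condition~\ref{c3} bounds $\varrho$ away from zero, so Lemma~\ref{tree} replaces the history of a given record by its history in the Poisson tree, with error $\lesssim1/n$. Let $\Delta_\ell(o)$ be the total variation distance between the tree and population laws of the history up to update $\ell$, given $O=o$. Then $\Delta_0=0$.

Consider a recipient at position $t$. Its $\ell$-fan is independent of its earlier history, and the earlier histories of the children in that fan are generated by independent subtrees. The donors in its window thus form a Poisson process. Replacing their histories by population histories changes this process in total variation by at most $n\int_{\text{fan}}\Delta_{\ell-1}\,dP$, plus a negligible term. After the replacement, the value of a donor at $a$ has law $q_\ell(\cdot\mid a)$ given all the donor positions. The pool depends only on those positions. By tameness, the selected value then has a law within
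\[
n^{o(1)}\min(1,\text{length of the window on the original scale})\lesssim\eta/\phi(t/\sigma_\ell)
\]
of $q_\ell(\cdot\mid t)$.

Every potential position has density $\lesssim\phi(t/\sigma_\ell)$ and satisfies $|t|\le CM$, so this last error has mean $\lesssim\eta$. Links are symmetric and fans have probability $\lesssim1/n$. Integrating over $o$ gives $E\Delta_\ell\lesssim E\Delta_{\ell-1}+\eta$. Hence $E\Delta_L\lesssim1/n$, and the result follows from $|f|\lesssim1$.
\end{proof}

\paragraph{Separated parameters.}
Fix an update and an ordered pair of roles, with coefficients $\theta$ and $\theta'$. Their \emph{offsets} are the linear functions $\theta_Y^\top y-\theta_Y'^\top y'$ of $\psi$, where $y$ and $y'$ range over the possible predictor values. Call $\psi$ \emph{separated} if both of the following hold:
\begin{itemize}
\item[(a)] Lemma~\ref{tree} applies to the updates of all the chains with $\varrho=n^{-3/4}$;
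\item[(b)] for each update and pair of roles, offsets that are different as functions of $\psi$ have values at least $n^{-3/4}$ apart.
\end{itemize}

\begin{lemma}\label{clt}
There are a square-integrable function $\bar D$ with mean zero and a matrix $\Sigma_0$, neither depending on $\psi$ or $p$, such that for separated $\psi$ the vectors
\[
n_p^{-1/2}\Bigl\{F^{(p)}-n_p\mu(\psi)-\sum_{i\in I_p}\bar D(O_i)\Bigr\}
\]
converge to independent $N(0,\Sigma_0)$ vectors. The convergence is joint with that of any finite collection of standardized group sums of square-integrable functions of $O$, whose limits are independent of these vectors. The function $\bar D$ is the influence function of $\mu(\psi^*)$, regarded as a functional of $P$ with $\psi^*$ fixed.
\end{lemma}

\begin{proof}
\emph{The effect of adding one record.} Let $D$ be the change in $F^{(p)}$ when a root is added to the sample. Compare the runs with and without it. Call the root \emph{affected}, and call any other record affected once its two histories differ. A record becomes affected at $u$ only if it is a recipient whose window contains an affected donor in one of the runs. It is then a child of that donor at $u$, and all potential occupants of its window are that donor and its children at $u$. The states of these children just before $u$ are determined by their own fans at earlier updates. An already affected recipient obtains its two values from its own fan. By induction, when no record is repeated, $D$ is a function of the tree of depth $2L$, using only updates of chain $p$. In all cases $|D|\lesssim1$.

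\emph{A limiting tree.} Consider a parent with covariates $x$ and coefficient $\theta$, and children with a given role and coefficient $\theta'$. The fan is a union of slabs, one for each offset $\omega$. In that slab a child with covariates $x'$ has the coordinate
\[
\zeta=n\{\theta'_0+\theta_X'^\top x'-\theta_0-\theta_X^\top x-\omega(\psi)\},
\]
where the subscript $0$ denotes the intercept. If the current values of parent and child have offset $\omega$, then $\zeta$ is $n$ times the difference of their positions. The matching decisions that determine $D$ are functions of these coordinates, the offsets to which they belong, and the types, batches and marks.

Define a \emph{limiting tree} by giving each distinct offset an independent Poisson process of children. The coordinate $\zeta$ has Lebesgue intensity on the whole line. The covariates lie on the hyperplane $\theta_{\ell,X}^{*\top}(x'-x)=\omega(\psi^*)$. For type $e'$ they have intensity $P(e')p_{e'}(x')/\sigma_\ell$ with respect to surface measure, multiplied by the batch size divided by $n$. Use the population initial probabilities and the rule of $k$ nearest donors. The processes are locally finite in $\zeta$ and contain complete donors on both sides of every position. By induction over updates, the effect $D^\infty$ of adding the root is well defined and depends on finitely many vertices.

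We couple the Poisson tree to this tree. Except with probability $\lesssim n^{-1/8}$, all potential positions of its vertices satisfy $\phi(t/\sigma_\ell)\ge n^{-1/8}$. This follows from the normal tail bound and the symmetry of links, one generation at a time. The slabs then have width $\lesssim n^{-7/8}$, so those for distinct offsets are disjoint by (b).

Parametrize each slab by $\zeta$ and the component of $x'$ orthogonal to $\theta^*_{\ell,X}$. Corresponding covariates in the two trees differ by $\lesssim n^{-1/2}$. Since $|\nabla\log p_e|\lesssim1$ on the relevant ball, the intensities in these coordinates have ratio $1+O(n^{-1/2+o(1)})$. Their total mass on a fan is $\lesssim1$. The initial probabilities differ by $O(n^{-1/2})$. Thus the trees can be coupled, generation by generation, to have the same coordinates, types and histories, except with probability $\lesssim n^{-1/8}$. Points beyond the windows are irrelevant, except with negligible probability, because complete donors lie in between. The argument tolerates relative errors of order $n^{-1/2}$ in $P$ and additive errors of order $1/n$ in the batch fractions.

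With Lemma~\ref{tree} and the smoothness of $f$, this gives $|D-D^\infty|\lesssim n^{-1/2}$ except with probability $\lesssim n^{-1/8}$. The coupling holds jointly for all chains, batches and two roots. Since $|D|\lesssim1$, we have $P(|D^\infty|>n^\epsilon)\le n^{-1/9}$ for every $\epsilon>0$ and all large $n$. Hence $D^\infty$ has moments of all orders, and H\"older's inequality shows that the first and second moments converge uniformly in the batch fractions. Rescaling $\zeta$ shows that the law of $D^\infty$ does not depend on $n_p/n$. Put
\[
\bar D(o)=E(D^\infty\mid O=o)-E(D^\infty).
\]

\emph{Covariances.} Let $F$ and $F'$ each be a coordinate of some $F^{(p)}$ or a group sum of a bounded function of $O$. Reveal the records in order, and let $\xi_i$ and $\xi_i'$ be the martingale differences of $F$ and $F'$. Let $\mathcal D$ and $\mathcal D'$ be two samples that omit record $i$, share the records before $i$, and are independent after $i$. For independent roots $o$ and $o'$ inserted at index $i$,
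\[
E(\xi_i\xi'_i)=E\{D(o;\mathcal D)D'(o;\mathcal D')\}-E\{D(o;\mathcal D)D'(o';\mathcal D')\}.
\]
Use the group and the sharing status to define batches. Trees from different roots are independent in the limit. Up to a uniformly vanishing error, the right side is therefore the covariance of the two limiting effects at a common root.

For the same chain, this covariance depends on $i$ only through the fraction of $I_p$ that is shared. Summing over $i$ shows that $n_p^{-1}\Var(F^{(p)})$ converges to its integral over that fraction. Call the limit $\Sigma_1$; it depends on neither $\psi$ nor $p$.

Different chains use different fans and marks of the root. Their limiting effects are therefore independent given its observed record $O$. It follows that
\[
n^{-1}\Cov(F^{(p)},F^{(p')})\longrightarrow\frac{|I_p\cap I_{p'}|}{n}\Var\{\bar D(O)\},\qquad p\ne p',
\]
where the fraction on the right is constant in $n$. In the same way, each record common to $I_p$ and a group contributes $\Cov(\bar D,\lambda)$ to the covariance with the group sum of $\lambda(O)$. These are the covariances claimed in the lemma, with $\Sigma_0=\Sigma_1-\Var(\bar D)$.

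\emph{Normality.} Let $F$ be a linear combination of the sums just considered. Let $\nabla_iF$ be the change on replacing record $i$ by an independent copy. Then $\xi_i$ is a conditional expectation of $\nabla_iF$, and $\max_i|\xi_i|\lesssim1$. By locality, $\nabla_j\nabla_iF$ vanishes unless versions of $i$ and $j$ are within distance $2L$ in the graph on all the records and their copies. Thus $\sum_{i\ne j}|\nabla_j\nabla_iF|\lesssim1$.

For nonnegative $z_i$ and any filtration, the dual form of Doob's inequality gives $\|\sum_iE(z_i\mid\mathcal F_i)\|_4\le4\|\sum_iz_i\|_4$. It follows that replacing record $j$ changes $\sum_i\xi_i^2$ by $\lesssim1$ in $L^2$. The inequality of \citet{efronstein} then gives $\Var(\sum_i\xi_i^2)\lesssim n$. So $n^{-1}\sum_i\xi_i^2$ converges in probability to the limiting variance, while $n^{-1/2}\max_i|\xi_i|\to0$ in $L^2$. These two facts imply asymptotic normality \citep{mcleish}. Lemma~\ref{mean} supplies the centering. Square-integrable functions of $O$ are included by approximation with bounded ones.

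\emph{Identification of $\bar D$.} Take $P_\epsilon=(1+\epsilon\lambda)P$ with $\lambda$ as in Appendix~\ref{graph}. The preceding bounds are uniform for $0\le\epsilon\le n^{-1/2}$, and the limiting tree is unchanged. Hence
\[
\frac{d}{d\epsilon}E_\epsilon F^{(p)}=n_pE_\epsilon\Bigl\{\frac{\lambda(O)}{1+\epsilon\lambda(O)}D\Bigr\}=n_p\{E(\lambda\bar D)+o(1)\}.
\]
Integrate from $0$ to $n^{-1/2}$ and apply Lemma~\ref{mean} at both ends. This shows that $E(\lambda\bar D)$ is the derivative of $\mu(\psi^*)$ along $P_\epsilon$ at zero. Such functions $\lambda$ are dense among the square-integrable functions with mean zero.
\end{proof}

\subsection{A local limit theorem}\label{local}

We return to the original records and the unrestricted matching rule. Choose a reference history for each type. Let $S$ list the following sums of $b(X_i)$:
\begin{itemize}
\item[(i)] for each group and type, the sum over the records of that group and type;
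\item[(ii)] for each chain, type and nonreference history, the sum over the records of that chain with that type and history.
\end{itemize}
In each group, omit the count for one fixed complete type, since the group size determines it. Thus $S$ consists of integer counts and continuous coordinates. It determines every fitted regression and all the initial probabilities.

Let $Q$ be any finite vector of the sums in Lemma~\ref{clt}. Center $S$ and $Q$ at their population values under $\psi^*$ and divide by $\sqrt n$, obtaining $S_n$ and $Q_n$. For separated $\psi$, Lemma~\ref{clt} and differentiability of $\mu$ give
\begin{equation}\label{fixedlimit}
(S_n,Q_n)\longrightarrow_d(\mathcal Z_S+\dot\mu_S\vartheta,\ \mathcal Z_Q+\dot\mu_Q\vartheta).
\end{equation}
Here $(\mathcal Z_S,\mathcal Z_Q)$ is centered normal with a law that does not depend on $\vartheta$, and $\dot\mu_S$ and $\dot\mu_Q$ are the derivatives of the population values of $S/n$ and $Q/n$. Densities for $S_n$ will use Lebesgue measure in the continuous coordinates and mass $n^{-1/2}$ at each lattice point in each count coordinate.

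\begin{lemma}\label{llt}
The vector $\mathcal Z_S$ is nonsingular. For separated $\psi$ there are events $\mathcal G_\psi$, on a space enlarged by auxiliary random variables, whose probabilities tend to one and which have the following property. For each fixed $w$, the complex measure
\[
E\{\mathbf 1_{\mathcal G_\psi}\exp(\mathrm iw^\top Q_n);\ S_n\in\cdot\,\}
\]
has a density that converges uniformly to the corresponding density for the limit in \eqref{fixedlimit}.
\end{lemma}

\begin{proof}
\emph{Inert records.} For each update, divide the line of positions into cells of length $1/n$, and color the cells red or blue independently with equal probabilities. The \emph{pool interval} of a recipient is the closed interval centered at its position and reaching its $k$th nearest donor. It is the whole line if there are fewer than $k$ donors. Call a record \emph{inert} if, at every update of every chain containing it,
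\begin{itemize}
\item when it is a donor, it lies in a blue cell and belongs to no pool;
\item when it is a recipient, its pool interval lies in red cells.
\end{itemize}
Ties have probability zero for fixed $\psi$. Let $\mathcal I$ be the set of inert indices. For a sample $\mathcal D$, let $\mathcal A_g(\mathcal D)$ be the set of records that would be inert if added singly to group $g$. We claim that, for any index set $J$,
\begin{equation}\label{markov}
\mathcal I=J\quad\Longleftrightarrow\quad
\begin{gathered}
\mathcal D_{J^c}\text{ has no inert record, and}\\
\text{each record }j\in J\text{ lies in }\mathcal A_{g(j)}(\mathcal D_{J^c}).
\end{gathered}
\end{equation}

Suppose first that $\mathcal I=J$. Deleting inert records changes no remaining pool or history, by induction over updates. Thus each $j\in J$ is inert when added singly to $\mathcal D_{J^c}$. A record inert in $\mathcal D_{J^c}$ would also be inert in the full sample, because its donor positions are blue and the pool intervals of $J$ are red. So there is no such record.

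Conversely, suppose that the right side holds, and add all of $J$ together. At each successive update, no donor in $J$ enters a pool interval of $J^c$, since none does so singly. No donor in $J$ enters a pool interval of $J$, because of the colors. All histories and pools are therefore those obtained by adding the records singly, and $\mathcal I=J$.

By \eqref{markov}, conditional on the colors, $\mathcal I$ and the other records, the inert records are independent. Those in group $g$ have law $P(\cdot\mid\mathcal A_g)$, where $\mathcal A_g=\mathcal A_g(\mathcal D_{\mathcal I^c})$. Each adds to $S$ and $Q$ a term that depends only on itself and the conditioning variables.

\emph{There are many inert records of every class.} A \emph{class} $\chi$ specifies a group, a type, and a history in each chain containing that group. The following event makes an added record inert and of class $\chi$. It has $|X|\le1$, the prescribed type, and the prescribed initial values. At each update, let $t$ be its position under the prescribed history. Exactly $2k$ other records of the chain have a potential position within $1/n$ of $t$. All are complete, with $k$ actual positions in $(t-1/n,t)$ and $k$ in $(t,t+1/n)$. If the added record is a recipient, they all have the prescribed value of $Y_r$, and the cells meeting $[t-1/n,t+1/n]$ are red. If it is a donor, these cells are blue.

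Indeed, as a recipient it receives the prescribed value from a red pool interval. As a donor it is in no pool, because there are no recipients within $1/n$ and every other recipient has $k$ closer donors.

In the Poisson tree this event has probability at least $c$. It involves a fixed number of independent fans, the relevant regions have bounded intensity, and the required slabs have intensity bounded below. By Lemma~\ref{tree}, the events for two roots are asymptotically independent. Two second-moment calculations follow. With probability tending to one, each group contains at least $cn$ records satisfying such an event. Also, the conditional probability that a new record satisfies the event for $\chi$, given the sample and colors, is at least $c$.

A new record that is inert in the full sample remains inert, with the same histories, when $\mathcal I$ is deleted. Consequently, with probability tending to one,
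\begin{equation}\label{many}
|\mathcal I\cap\text{group }g|\ge cn,\qquad P(\mathcal A_g\cap\text{class }\chi)\ge c
\end{equation}
for every $g$ and every class $\chi$ of that group. This event is determined by the conditioning variables. Let $\mathcal G_\psi$ be the event that \eqref{many} holds and every class has at least $c'n$ inert records. For small $c'$, the last requirement fails with conditional probability at most $Ce^{-cn}$ on \eqref{many}.

\emph{Fourier bounds.} Work conditionally on an outcome in \eqref{many}. Within each class, the density of $X$ is at most $Ce^{-|x|^2/4}$. Let $b_1(x)$ be $b(x)$ without its constant coordinate. The sum of $b_1(X)$ over $d+2$ independent normal vectors has a bounded density, because their mean and their Wishart scatter matrix do. By domination, the same holds within each class, with uniform bounds on the density and second moments.

For any random vector with such bounds, the modulus of its characteristic function at $\nu$ is at most $1-c\min(1,|\nu|^2)$. To see this, note that within a fixed ball the set where $\nu^\top z$ is within $\epsilon\min(1,|\nu|)$ of any given translate of $2\pi\mathbb Z$ has volume at most $C\epsilon$. Taking roots gives the same bound, with a smaller $c$, for a single $b_1(X)$ in each class.

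Write the frequency for $S$ as $\nu=(\nu_0,\nu_1)$, with count frequencies $\nu_0$ in $[-\pi,\pi]$ and continuous frequencies $\nu_1$. A record of class $\chi$ sees a linear function $\nu_\chi$ of $\nu_1$ as its frequency for $b_1(X)$. The classes with at most one nonreference history contain a subfamily for which $\nu_1\mapsto(\nu_\chi)$ is a linear bijection. In addition, each unit vector in the count coordinates is the difference between the count contributions of two classes from one group.

The quantity one minus the squared modulus of a characteristic function equals the expectation of $1-\cos$ of the phase difference between two independent copies. Taking both copies in one class gives a lower bound $c\min(1,|\nu_\chi|^2)$. Now use
\begin{equation}\label{cos}
1-\cos(a+a')\ge\tfrac12(1-\cos a)-\tfrac12a'^2.
\end{equation}
Taking the copies in two classes that differ in count coordinate $j$ gives a lower bound $c\nu_{0,j}^2-C|\nu_1|^2$. Each coordinate is covered by at least one group. Combining the bounds and summing over groups gives $c\min(1,|\nu|^2)$.

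The contribution of an inert record to $w^\top Q_n$ has conditional variance $O(1/n)$. By \eqref{cos}, including it costs at most a constant factor and an additive $C/n$ in this bound. Put
\[
\Lambda_n(\nu)=E\{\mathbf 1_{\mathcal G_\psi}\exp(\mathrm i\nu^\top S+\mathrm iw^\top Q_n)\}.
\]
Multiplying over the inert records, and allowing $Ce^{-cn}$ for the last requirement in $\mathcal G_\psi$, yields
\begin{equation}\label{small}
|\Lambda_n(\nu)|\le C\exp\{-cn\min(1,|\nu|^2)\},\qquad|\nu_1|\le1.
\end{equation}

For $|\nu_1|>1$, condition also on the classes of the inert records. Some class has $|\nu_\chi|\ge c$, and half of its records give a factor at most $e^{-cn}$. From each class in the subfamily above, retain $2(d+2)$ other factors. By Plancherel's identity and the bounded density of a sum of $d+2$ terms, their product has a bounded integral over $\nu_1$. The phases from $Q_n$ have modulus one and do not affect this density bound. Therefore
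\begin{equation}\label{large}
\int_{|\nu_1|>1}|\Lambda_n(\nu)|\,d\nu\le Ce^{-cn}.
\end{equation}

After rescaling $\nu$ by $n^{-1/2}$ and centering, \eqref{fixedlimit} gives pointwise convergence of the transforms. Bounds \eqref{small} and \eqref{large} strengthen this to convergence in $L^1$. With $w=0$ they also show that $\mathcal Z_S$ is nonsingular. Fourier inversion proves the lemma.
\end{proof}

\subsection{Fitted parameters}\label{fitted}

\begin{proof}[Proof of Theorem~\ref{main}]
\emph{A finite-sample representation.} Generate the coefficient draws from standard normal vectors, and the chi-squared variables by inverting their distribution functions at uniform variables. Denote all these variables by $\Xi$. They are independent of the records and marks. The parameters used by the algorithm are a function $\Psi_n(S,\Xi)$. The component for a given update depends on $S$ only through quantities determined before that update. On bounded sets of values $s$ of $S_n$,
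\begin{equation}\label{linear}
\sqrt n\{\Psi_n(S,\Xi)-\psi^*\}=\dot\Psi s+N+o(1).
\end{equation}
Here $\dot\Psi$ is the derivative of the fitted parameters, and $N$ is a linear function of the normal draws. It is zero outside the recipient coefficients and has an independent nonsingular normal block for each of them.

To avoid conditioning on null events, we introduce a version of the algorithm that rounds each parameter to a grid before using it. For fixed $n$, this version agrees with the actual algorithm once the mesh is small enough, almost surely on an event whose probability tends to one. It suffices to rule out ties in distance between two donors with different values of $Y_r$, since other ties do not affect the ordered list of values in a pool.

Restrict to samples in which each group contains many complete records of each type. The designs then have full rank and positive residual variance almost surely. A recipient lies midway between two donors with probability zero, because of the normal draw. For a fixed array of discrete values, the difference between the fitted positions of two donors is a rational function of the covariates. If their responses differ, this function is not identically zero: take the first covariate column equal to the response, which makes the fit exact. There are finitely many arrays, so these ties also have probability zero.

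Choose the mesh to be at most $n^{-2}$ and small enough that the two algorithms agree with probability tending to one. Expansion \eqref{linear} is unchanged. By induction over updates, the rounded algorithm uses a grid point $\psi$ if and only if, in the $\psi$-process, the rounded value of $\Psi_n(S,\Xi)$ equals $\psi$. On this event the two processes coincide.

Let $\psi_n(s,\Xi)$ be the rounded parameter corresponding to $S_n=s$, and let $p_{n,\psi}(s;w)$ be the density in Lemma~\ref{llt}. Let $\mathcal G$ be the event that the parameter $\psi$ used is separated and $\mathcal G_\psi$ occurs. Summing over grid points gives, for every bounded box $\mathcal K$, the exact identity
\begin{equation}\label{diagonal}
E\{\mathbf 1_{\mathcal G}\mathbf 1_{\mathcal K}(S_n)e^{\mathrm iw^\top Q_n}\mid\Xi\}
=\int_{\mathcal K}\mathbf 1\{\psi_n(s,\Xi)\text{ separated}\}\,p_{n,\psi_n(s,\Xi)}(s;w)\,ds.
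\end{equation}
The count coordinates are summed with the weights specified before Lemma~\ref{llt}.

\emph{Almost every parameter is separated.} We show that, for almost every $(s,N)$, the parameters in \eqref{linear} are eventually separated. The derivative of a fitted coefficient is a multiple of $H_\ell^{-1}$ times the change in the least-squares score $\sum_j\delta_{r,j}W_j(Y_{r,j}-W_j^\top\theta_\ell^*)$.

For (b), vary the sums in $S$ for complete types. Changing the sum of $XX^\top$ changes the $X$-coordinates of this score arbitrarily, since $\theta^*_{\ell,X}\ne0$. Changing the sum of $X$ for type $y$ changes its other coordinates by an arbitrary multiple of $(1,y_{-r})$. These vectors span the remaining coordinates. Together with the draw, this shows that the donor and recipient coefficients of one update in \eqref{linear} are a surjective linear function of $(s,N)$. Distinct offsets thus differ by a quantity of order at least $n^{-1/2}$, for almost every $(s,N)$.

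For (a), Condition~\ref{c3} covers updates with different $\ell$. For the same $\ell$ in two chains, it suffices that the difference of the two $X$-coefficients in \eqref{linear}, projected orthogonally to $\theta^*_{\ell,X}$, be a nonzero linear function of $(s,N)$. If either is a recipient coefficient, its draw ensures this.

For two donor coefficients, take a donor type in which the variable supplied by Condition~\ref{c4} is missing. Take a history that differs from the reference history only in the value of this variable at update $\ell$. Change the corresponding sum of $X$ in one chain by a nonzero vector $v$ orthogonal to $\theta^*_{\ell,X}$, keeping the other coordinates of $S$ fixed. The score for that chain changes by a nonzero multiple of $(0,v,0)$. The inner product of $v$ with the change in its $X$-coefficient is then nonzero, because $H_\ell^{-1}$ is positive definite. The other chain is unchanged. This proves (a).

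\emph{The limit.} Let $p(\cdot\,;w)$ be the density of $\mathcal Z_S$ weighted by $\exp(\mathrm iw^\top\mathcal Z_Q)$. Lemma~\ref{llt} applies along every subsequence on which $\sqrt n(\psi-\psi^*)$ converges. The integrands in \eqref{diagonal} are therefore eventually bounded on $\mathcal K$. Dominated convergence gives the limit
\[
\int_{\mathcal K}\exp\{\mathrm iw^\top\dot\mu_Q\vartheta(s)\}\,p\{s-\dot\mu_S\vartheta(s);w\}\,ds,
\qquad\vartheta(s)=\dot\Psi s+N.
\]
The population regression at an update depends only on earlier parameters of its chain. Hence $\dot\Psi\dot\mu_S$ is strictly triangular, and
\[
\det(I-\dot\mu_S\dot\Psi)=\det(I-\dot\Psi\dot\mu_S)=1.
\]
The substitution $z=s-\dot\mu_S\vartheta(s)$ thus has Jacobian one. For $w=0$, the integral increases to one as $\mathcal K$ increases to the whole space. So the events omitted in \eqref{diagonal} have arbitrarily small limiting probability. For general $w$, the substitution and integration over $\Xi$ show that, in the actual algorithm,
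\begin{equation}\label{solution}
Q_n\longrightarrow_d\mathcal Z_Q+\dot\mu_Q\vartheta,\qquad
\vartheta=\dot\Psi(\mathcal Z_S+\dot\mu_S\vartheta)+N,
\end{equation}
with $N$ independent of $(\mathcal Z_S,\mathcal Z_Q)$.

Include in $Q$ all the $F^{(p)}$ and the group sums of $\varphi$. The averages of $U$ at $\beta^*$ are then $O_p(n^{-1/2})$, and their derivatives converge to $-\tau$. Condition~\ref{c2} and Taylor's theorem give a unique root near $\beta^*$ with probability tending to one, and
\[
\sqrt{n_p}(\hat\beta^{(p)}-\beta^*)=\tau^{-1}n_p^{-1/2}\sum_{i\in I_p}U(Z_i^{(p)};\beta^*)+o_p(1).
\]

The equations in \eqref{solution} separate by chain. After standardization by $n_p$, they are the same linear equations for every chain. By Lemma~\ref{clt}, their inputs are the limit of the standardized sum of $\bar D(O_i)$ over $I_p$, an independent $N(0,\Sigma_0)$ vector, and the coefficient draws of that chain. The last two inputs are independent across chains and independent of the group sums. Their contribution to the estimate is a centered normal vector with a common covariance, which defines $B$.

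The contribution of the first input is the sum of a linear transformation of $\bar D(O_i)$. The function $\bar D$ is the derivative of the recursion with parameters fixed, and \eqref{solution} adds the effect of refitting them. By the chain rule, the transformed function is the influence function of $\beta^*$ as a functional of $P$.

It remains to check that this is \eqref{phi}. Perturb the law of $Z^{\ell-1}$ in $E\{v_\ell(Z^\ell)\}$. With $q_\ell$ and $\theta_\ell^*$ fixed, the derivative is given by the first line of \eqref{backward}. If $f^{\rm obs}_\ell(a,y)$ is the joint donor density, the change in $q_\ell(y\mid a)$ at fixed $\theta$ is
\[
\{df^{\rm obs}_\ell(a,y)-q_\ell(y\mid a)\,df^{\rm obs}_\ell(a)\}/f^{\rm obs}_\ell(a).
\]
Integrating it against $f_\ell^{\rm mis}(a)\gamma_\ell(a,y)$ gives the donor term. Differentiating the normal equations gives the term with $\kappa_\ell$. Iterating back to $Z^0$ and differentiating the frequencies $\pi_r$ gives \eqref{phi}.
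\end{proof}

\begin{proof}[Proof of Corollaries~\ref{pooled} and~\ref{interval}]
For Corollary~\ref{pooled}, the sum of $\varphi$ is common to the $m$ chains. The claims follow from the joint law of the mean and sample covariance of $m$ independent $N(0,B)$ vectors.

For Corollary~\ref{interval}, condition on the random partition, and apply Theorem~\ref{main} to the $m$ full-sample chains and the $Gm$ group chains. It gives
\[
\sqrt{n/G}\,(\hat\beta_g-\beta^*)\to_d\mathcal V_g+\bar\varepsilon_g,\qquad
\sqrt n(\hat\beta-\beta^*)\to_dG^{-1/2}\sum_g\mathcal V_g+\bar\varepsilon_0
\]
jointly. Here the $\mathcal V_g$ are $N(0,V)$, the $\bar\varepsilon_g$ are $N(0,B/m)$, and all are independent. Contrasts among the $\mathcal V_g+\bar\varepsilon_g$ are uncorrelated with the second limit and hence independent of it. Therefore $nc^\top\widehat\Gamma c$ converges to $c^\top(V+B/m)c$ times an independent $\chi^2_{G-1}/(G-1)$ variable.
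\end{proof}

\subsection{An example satisfying the conditions}\label{example}

Fix $T$, and take three binary variables and $d=4$. With probability $1-3\epsilon$ a record is complete. In that case $Y$ has mass proportional to $\exp\{J\sum_{r<s}(y_r-\frac12)(y_s-\frac12)\}$, and $X\mid Y\sim N\{(Y_1,Y_2,Y_3,0)^\top,I\}$. With probability $\epsilon$ for each $r$, only $Y_r$ is observed. It is then a fair binary variable independent of $X$. In these records $X_4\sim N(1,1)$ is independent of $(X_1,X_2,X_3)$, whose density is a mixture of the standard normal density and a smooth bump at $(2,2,2)$. Condition~\ref{c1} holds, and Condition~\ref{c2} holds for estimation of a mean.

As $\epsilon\to0$, each regression tends to the complete-case regression. For small $J>0$, the $X$-coefficient of the latter is a positive multiple of the $r$th coordinate vector, and its coefficients for the other two variables are positive. This gives Condition~\ref{c4}, and gives Condition~\ref{c3} for updates of different variables, when $\epsilon$ is small.

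When $J=0$, the limiting probability of imputing $Y_r=1$ is $\expit(x_r-\frac12)$. By continuity, for small $J>0$ and covariates near $(2,2,2)$, this probability exceeds $\frac12$ and increases strictly with each of the other two variables. Starting from $\frac12$, the success probability of each missing variable therefore increases strictly at each of its updates. If the mixture is sufficiently concentrated near $(2,2,2)$, the limiting mean residual of the incomplete donors for $Y_r$ decreases strictly over the $T$ sweeps.

The normal equation for $X_4$ shows that its coefficient, divided by $\epsilon$, converges to this mean residual. The coefficient of $X_r$ has the same positive limit in every sweep. For small $\epsilon$ the ratios of these two coefficients differ across sweeps, which completes Condition~\ref{c3}.

\end{document}
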